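# Making Chubanov's Method Follow a Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roos observed that Chubanov's method for the system $Ax=0$, $x>0$ may stop once each of the $n$ variables has been cut. We show that this test can fail forever, even if the row space of $A$ contains a positive vector. With a new index rule and a small margin in the cuts it succeeds for all such matrices, and we determine the number of cuts up to an additive term $O(n\log n)$. The reason is that the scaling vector then follows a path of analytic centers, up to a factor polynomial in $n$. A local form of the test permits long steps along this path. In exact real arithmetic with square roots, the resulting method finds primal and dual solutions of maximum support. Its number of operations is polynomial in $n$ and in the number of linear pieces needed to approximate the path.

**Keywords:** linear homogeneous systems, Chubanov's method, infeasibility certificate, central path, straight line complexity

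**Contents**

1. Introduction
2. Preliminaries
3. The Basic Procedure
4. Reusing cuts
5. Long steps
6. Counting the calls
7. Concluding remarks

## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, with $1\le m<n$. Chubanov's method [3] for the system

$$Ax=0,\quad x>0 \tag{1}$$

keeps a vector $d$ of upper bounds for the solutions with $x\le e$, where $e$ is the all-one vector. Its Basic Procedure (BP) works with the matrix $AD$, where $D=\operatorname{diag}(d)$. The BP either settles the problem or finds a *cut*, which allows the Main Algorithm (MA) to halve an entry of $d$. For integer data, infeasibility is declared when an entry drops below a threshold computed from the bit size of $A$.

In [13, Section 5] Roos pointed out a test that needs no threshold: if $d<e$, then (1) is infeasible. In fact there is then no nonzero $x\ge0$ with $Ax=0$. So, by Gordan's theorem, the test can only succeed if the system

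$$A^Tu>0 \tag{2}$$

is feasible. We ask whether it does succeed in that case, and after how many cuts.

For the method as described in [13] it need not succeed. The remedy lies in another feature of that paper, the freedom to choose the index set $K$ in each iteration of the BP. We give priority to the indices that have been cut least often, and we require a small margin in the cuts. This has three consequences.

- The vector $d$ stays within a factor polynomial in $n$ of a path of analytic centers (Theorem 4.4). Thus the method follows a central path, although it uses no barrier function and no Newton step.
- Roos's test succeeds whenever (2) is feasible. We find the number of cuts for each such matrix, up to an additive term $O(n\log n)$, and the cuts themselves yield a solution of (2) (Theorem 4.5).
- The test can be applied to a subset of the variables, and then justifies many cuts at once. With these long steps the method ends on every $A$ with a strictly complementary pair of solutions. It makes $O(\Lambda n^2\log n)$ calls of the BP, where $\Lambda$ counts the pieces in a coarse approximation of the path (Theorem 6.1). This number is bounded in terms of $n$ alone.

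Earlier rescaling methods deal with infeasibility in other ways. Peña and Soheili [10] and Li, Zhang and Roos [9] run a second, separately scaled algorithm for (2). Dadush, Végh and Zambelli [6] find solutions of maximum support with the help of the bit size. Peña and Soheili [11] do so for real data. The bounds in these papers depend on the bit size or on a condition measure, and so are unbounded for fixed $n$. We know of no earlier rescaling method that has been shown to follow a central path, or to have a bound in terms of its shape.

Several of our tools come from elsewhere. Burrell and Todd [2] stored a dual vector for each bound in the ellipsoid method. Lamperski, Freund and Todd [8] used this idea to treat feasible and infeasible systems in a single run. Long steps over straight parts of the central path go back to Vavasis and Ye [16]. Our functions $h_j$ and the number $\Lambda$ are adaptations of the max central path and the straight line complexity of Allamigeon, Dadush, Loho, Natura and Végh [1]; see also [4]. The use of singular values to determine a long step is likewise taken from [1].

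Our results concern Chubanov's method, and we claim no new complexity bound for linear optimization itself, for which strongly polynomial algorithms have recently been announced (see, e.g., [17]). We count exact arithmetic operations, comparisons and square roots.

The paper is organized as follows. Section 2 defines the path and gives an example on which the test fails. The modified BP is the subject of Section 3. Section 4 contains the MA and the first two results. Long steps are introduced in Section 5 and analyzed in Section 6. Section 7 lists some open questions.

## 2 Preliminaries

We denote the null space and the row space of $A$ by $\mathcal N$ and $\mathcal R$. For $d>0$, the corresponding spaces of $AD$ are

$$\mathcal N_d=D^{-1}\mathcal N,\qquad \mathcal R_d=D\mathcal R,$$

and $P_d$ is the orthogonal projection onto $\mathcal N_d$. We write $a=a^+-a^-$ for the splitting of a vector into its positive and negative parts. The complement of an index set $S$ is $\bar S$, and $e_K$ is the average of the unit vectors $e_k$, $k\in K$. Norms without a subscript are Euclidean or spectral, and logarithms have base 2.

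Put

$$\sigma_j=\max\{x_j : x\in\mathcal N,\ 0\le x\le e\},\qquad \rho_j=\max\{s_j : s\in\mathcal R,\ s\ge0,\ e^Ts\le1\}.$$

For each $j$ exactly one of these numbers is positive [7]. Nonnegative vectors $x\in\mathcal N$ and $s\in\mathcal R$ form a *strictly complementary pair* if $x+s>0$. Both then have maximum support.

To define the path we relax the sign constraints. For $0<\eta\le1$ let

$$X(\eta)=\{x\in\mathcal N : -\eta e\le x\le e\},\qquad h_j(\eta)=\eta+\max\{x_j : x\in X(\eta)\}.$$

Since $0\in X(\eta)$ and $\lambda X(\eta)\subseteq X(\lambda\eta)$ for $0<\lambda\le1$, we have

$$\eta\le h_j(\eta)\le2,\qquad h_j(\lambda\eta)\ge\lambda h_j(\eta). \tag{3}$$

Linear optimization duality gives

$$h_j(\eta)\le\sup\{x_j+\eta : x\in\mathcal N,\ x\ge-\eta e\}=\inf\{\eta\, e^Ts : s\in\mathcal R,\ s\ge e_j\}=\frac{\eta}{\rho_j}, \tag{4}$$

where the last three expressions are infinite if $\rho_j=0$.

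Let $x(\eta)$ be the analytic center of $X(\eta)$, i.e., the maximizer of $\prod_j(x_j+\eta)(1-x_j)$. The vector $\xi(\eta)=x(\eta)+\eta e$ is positive and satisfies $A\xi(\eta)=\eta Ae$. We call the curve $\xi$ the *central path*. It is of the kind used in infeasible interior-point methods. By the following standard fact we may work with $h$ in its place.

**Lemma 2.1** *One has $h(\eta)/(2n)\le\xi(\eta)\le h(\eta)$.*

**Proof:** The second inequality holds by definition. The optimality condition for $x(\eta)$ says that every $x\in X(\eta)$ satisfies

$$\sum_j\frac{x_j+\eta}{x_j(\eta)+\eta}+\sum_j\frac{1-x_j}{1-x_j(\eta)}=2n.$$

All terms are nonnegative, so $x_j+\eta\le2n\,\xi_j(\eta)$. $\square$

Next we recall the cut of [13, Lemma 2.1]. Given $y$, let $z=P_dy$ and $v=y-z$. If $v_k>0$, then all $x\in\mathcal N_d$ with $0\le x\le e$ satisfy $x_k\le e^Tv^-/v_k$. The BP of [13] stops when this bound is at most $\frac12$ for a largest entry $v_k$, and then $d_k$ is halved.

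**Example 2.2** *Let each call of that BP start from $y=e/n$, and take*

$$A=\begin{bmatrix}2&3&0&0&0\\0&0&1&0&10\\0&0&0&1&5\end{bmatrix}.$$

*The sum of the rows is positive, so (2) is feasible. For $d=e$ the starting vector gives*

$$5v=\left(\tfrac{10}{13},\ \tfrac{15}{13},\ -\tfrac19,\ \tfrac49,\ \tfrac{10}{9}\right)^T.$$

*The BP stops at once and $d_2$ is halved. In the next call*

$$5v=\left(\tfrac{28}{25},\ \tfrac{21}{25},\ -\tfrac19,\ \tfrac49,\ \tfrac{10}{9}\right)^T,$$

*so $d_1$ is halved. Now $\mathcal N_d=\mathcal N$ again, and the two calls repeat. Hence $d_3=d_4=d_5=1$ forever. No vector $v$ that occurs is a certificate of infeasibility, since each has entries of both signs.*

## 3 The Basic Procedure

We use the constants

$$\beta=\frac1{8n},\qquad \gamma=\frac1{8n^{3/2}}.$$

Let $y\ge0$, $e^Ty=1$, $z=P_dy$ and $v=y-z$. We say that $y$ is *cutting at $k$* if

$$y_k>0,\qquad v_k>0,\qquad e^Tv^-+\beta\, e^Tv^+\le\tfrac12v_k. \tag{5}$$

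For $\beta=0$ the last inequality is Roos's criterion. The extra term keeps the cut valid for vectors with slightly negative entries.

**Algorithm 1:** BASIC PROCEDURE$(P_d,d)$

```
1: INITIALIZE: K = {k : d_k = max(d)};  y = e_K;  z = P_d y
2: while z is not positive and y is not cutting at any index do
3:     J = {j : z_j ≤ ‖z‖²/2}
4:     choose a nonempty K ⊆ J with d_k = max{d_j : j ∈ J} for all k ∈ K
5:     let α ∈ [0,1] minimize ‖αz + (1−α) P_d e_K‖
6:     y = αy + (1−α) e_K;  z = αz + (1−α) P_d e_K
```

The set $J$ is nonempty because $z$ is not positive. The new index rule is in line 4. It does not affect the usual convergence argument.

**Lemma 3.1** *If $\|z\|\le2\gamma$, then $y$ is cutting. The BP stops after at most $64n^3$ iterations.*

**Proof:** If $\|z\|\le2\gamma$ then $\|z\|_1\le1/(4n)$. From $v^-\le z^+$ and $v^+\le y+z^-$ we get

$$e^Tv^-+\beta e^Tv^+\le\beta+\|z\|_1\le\frac3{8n}.$$

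A largest entry $y_k$ is at least $1/n$, so $v_k\ge3/(4n)$. Hence (5) holds.

Now consider an iteration, and put $\zeta=\|z\|^2\in(0,1]$. We have $z^TP_de_K=z^Te_K\le\zeta/2$ and $\|P_de_K\|\le1$. Therefore

$$\|\alpha z+(1-\alpha)P_de_K\|^2\le\alpha^2\zeta+\alpha(1-\alpha)\zeta+(1-\alpha)^2=\alpha\zeta+(1-\alpha)^2.$$

For $\alpha=1-\zeta/2$ this equals $\zeta-\zeta^2/4$. So $1/\|z\|^2$ grows by at least $\frac14$ per iteration, and the BP stops at the latest when it reaches $16n^3$. $\square$

If $K$ is a singleton in line 4, an iteration takes $O(n)$ operations and a call takes $O(n^4)$.

The purpose of the rule is that each cut now comes with a primal vector, which we call its *witness*.

**Lemma 3.2** *If the BP stops with $y$ cutting at $k$, then it provides a vector $w\in\mathcal N_d$ such that*

$$\|w\|\le1,\qquad w_j\ge\gamma\quad\text{whenever } d_j>d_k.$$

**Proof:** Since $y_k>0$, the index $k$ belonged to $K$ at some moment. If this was in line 1, take $w=0$. Otherwise let $z$ be the iterate at that moment. Then $\|z\|>2\gamma$, by Lemma 3.1. By line 4, no index $j$ with $d_j>d_k$ belonged to $J$. So $w=z/\|z\|$ satisfies $w_j>\|z\|/2>\gamma$ for all these $j$. $\square$

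## 4 Reusing cuts

Our MA is Algorithm 2. Besides $d$, it keeps a parameter $\eta$ and the most recent cut $v^k$ for each index $k$ with $d_k<1$. Line 6 is explained in Section 5. The algorithm without line 6 is called the *short-step MA*.

**Algorithm 2:** MAIN ALGORITHM$(A)$

```
1: INITIALIZE: d = e;  η = 1
2: while max(d) = 1 do
3:     call BASIC PROCEDURE(P_d, d);  if z > 0 then return (x, s) = (Dz, 0)
4:     let y be cutting at k, with v = y − z and witness w
5:     if d_k < 2η then
6:         try a long step; if one is made, go to line 2
7:         η = η/2
8:     v^k = (d_k / v_k) D⁻¹v;  d_k = d_k/2
9: return x = 0 and the vector s of Lemma 4.2 for S = {1,…,n}
```

A call of the BP that yields a cut with $d_k<2\eta$ is a *checkpoint*. When we speak of $d$ and $\eta$ at a checkpoint, we mean their values before the update.

The algorithm maintains $\eta e\le d\le e$ and, for every $k$ with $d_k<1$,

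$$v^k\in\mathcal R,\qquad v^k_k=1,\qquad d^T(v^k)^-+\beta\eta\, e^T(v^k)^+\le d_k. \tag{6}$$

Let us verify this for lines 7 and 8. The test in line 5 preserves $\eta e\le d$. For the new vector $v^k$, and the old values of $d$ and $\eta$, the left side of the inequality in (6) is at most

$$\frac{d_k}{v_k}\left(e^Tv^-+\beta e^Tv^+\right)\le\frac{d_k}2,$$

which is the new value of $d_k$. Lowering $d$ and $\eta$ does not increase the left side for any stored vector. So (6) is preserved. Long steps preserve it as well (Lemma 5.3), and the next two lemmas use nothing else.

**Lemma 4.1** *Every $x\in X(\beta\eta)$ satisfies $x\le d$. Hence $h(\eta)\le h(\beta\eta)/\beta\le9n\,d$.*

**Proof:** Suppose that $\mu=\max_jx_j/d_j$ exceeds 1 and is attained at $k$. Then $d_k<1$. Since $x^Tv^k=0$, (6) gives

$$\mu d_k=x_k\le\mu\, d^T(v^k)^-+\beta\eta\, e^T(v^k)^+<\mu d_k,$$

a contradiction. It follows that $h(\beta\eta)\le(1+\beta)d$. Now use (3) and $(1+\beta)/\beta\le 9n$. $\square$

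**Lemma 4.2** *Let $S\ne\emptyset$ and $d_j<1$ for all $j\in S$. By solving one linear system we obtain $s\in\mathcal R$ such that*

$$d_js_j\ge1\quad(j\in S),\qquad d^Ts^-+\beta\eta\, e^Ts^+\le n.$$

**Proof:** Let $W$ be the matrix with entries $W_{kj}=(v^k_j)^-$, for $k,j\in S$. By (6) we have $Wd_S<d_S$. So the spectral radius of $W$ is less than 1, and $(I-W)^{-1}\ge0$. Let $\lambda\ge0$ solve $(I-W)^T\lambda=(1/d_j)_{j\in S}$, and put $s=\sum_{k\in S}\lambda_kv^k$.

Since $v^k_j\ge(I-W)_{kj}$, we get $s_j\ge1/d_j$ for $j\in S$. In particular $s^-$ vanishes on $S$. Hence, by (6),

$$d^Ts^-+\beta\eta e^Ts^+\le\sum_{k\in S}\lambda_k\Big(\sum_{j\notin S}d_j(v^k_j)^-+\beta\eta e^T(v^k)^+\Big)\le\lambda^T(I-W)d_S=|S|.\qquad\square$$

So if Roos's test succeeds, line 9 returns a positive vector in $\mathcal R$.

The cuts bound $d$ from below in terms of $h$. The witnesses bound it from above.

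**Lemma 4.3** *Let $0<d\le e$ and $\eta,\gamma'\in(0,1]$. Let $w\in\mathcal N_d$ with $\|w\|\le1$, and suppose that each $j$ satisfies $w_j\ge\gamma'$ or $d_j<2\eta$. Then $d\le(2/\gamma')\,h(\eta)$.*

**Proof:** The assumptions imply $\frac12Dw\in X(\eta)$. So $h_j(\eta)\ge\gamma'd_j/2$ if $w_j\ge\gamma'$. For the other indices, $h_j(\eta)\ge\eta>d_j/2$. $\square$

At a checkpoint, Lemma 3.2 gives

$$w_j\ge\gamma\quad\text{whenever } d_j\ge2\eta, \tag{7}$$

and hence

$$d\le16n^{3/2}h(\eta). \tag{8}$$

**Theorem 4.4** *Each time the short-step MA reaches line 2, one has $\eta=\min(d)$ and*

$$\frac{h(\eta)}{9n}\le d\le32n^{3/2}h(\eta),\qquad \frac{\xi(\eta)}{9n}\le d\le64n^{5/2}\xi(\eta).$$

**Proof:** The parameter $\eta$ and the entries of $d$ are powers of 2. So $\eta$ is halved exactly when an entry equal to $\eta$ is halved, which gives $\eta=\min(d)$.

The lower bound $h(\eta)/(9n)\le d$ is Lemma 4.1. The bound $d\le32n^{3/2}h(\eta)$ holds initially, and it holds after each checkpoint by (8) and (3). Between checkpoints $\eta$ is constant and $d$ decreases. The statement on $\xi$ follows from Lemma 2.1. $\square$

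We can now answer the question in the Introduction.

**Theorem 4.5** *The short-step MA reaches $d<e$ if and only if (2) is feasible. In that case it returns a positive vector in $\mathcal R$, and with $\rho=\min_j\rho_j$ its number $C$ of cuts satisfies*

$$\Big|\,C-\sum_{j=1}^n\log\frac{\rho_j}{\rho}\,\Big|\le n\log\left(288\,n^{5/2}\right).$$

**Proof:** If $d<e$ is reached, then Lemma 4.2 gives a positive vector in $\mathcal R$.

Conversely, let (2) be feasible. Then $\rho>0$, and the BP never finds $z>0$. At a checkpoint some entry of $d$ equals 1, so (8) and (4) give $1\le16n^{3/2}\eta/\rho$. Hence throughout the run

$$\eta\ge\frac{\rho}{32n^{3/2}}. \tag{9}$$

Since $d\ge\eta e$, the algorithm must stop with $d<e$.

Consider the final $d$ and $\eta$, and let $x\in\mathcal N$ with $x\ge-\beta\eta e$. If $\max(x)>1$, then $x/\max(x)$ is a point of $X(\beta\eta)$ with an entry 1, contradicting Lemma 4.1. So the upper bounds in $X(\beta\eta)$ are redundant, and (4) gives $h_j(\beta\eta)=\beta\eta/\rho_j$. By Lemma 4.1, Theorem 4.4 and (4),

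$$\frac{\eta}{9n\rho_j}\le d_j\le32n^{3/2}\frac{\eta}{\rho_j}.$$

The left inequality, for an index with $\rho_j=\rho$, yields $\eta\le9n\rho$. Together with (9) this shows that $d_j$ is within a factor $288n^{5/2}$ of $\rho/\rho_j$. Finally, $C=\sum_j\log(1/d_j)$. $\square$

If (1) is feasible, the usual bound on the number of cuts remains valid. Indeed, Lemma 4.1 gives $d_j\ge\sigma_j$, so a solution is found after at most $\sum_j\log(1/\sigma_j)$ cuts. If neither (1) nor (2) is feasible, the short-step MA does not stop. The next section covers this case too.

## 5 Long steps

Suppose that $P_d$ is block diagonal, and that all variables in one block have been cut. Then Roos's test applies to this block by itself. We show that if $P_d$ is only nearly block diagonal, the bounds in the block can still be lowered until the coupling becomes noticeable. Put

$$\theta=400n^4,\qquad \varepsilon=\theta^{-2},\qquad \delta=n\varepsilon.$$

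**Lemma 5.1** *At a checkpoint, let $S$ and $s$ be as in Lemma 4.2. Then $u=Ds$ satisfies*

$$u\in\mathcal R_d,\qquad u_S\ge e,\qquad \|u\|_1\le\tfrac12(\theta-1).$$

**Proof:** Only the last inequality needs proof. The vector $x=Dw\in\mathcal N$ satisfies $-d\le x\le d$. It also satisfies $x+3\eta e\ge\gamma d$. For $d_j\ge2\eta$ this follows from (7), and otherwise $x_j+3\eta>\eta>d_j/2$. Since $s^Tx=0$,

$$\gamma\, d^Ts^+\le x^Ts^-+3\eta\, e^Ts^+\le\frac3\beta\left(d^Ts^-+\beta\eta e^Ts^+\right)\le24n^2.$$

Thus $\|u\|_1=d^Ts^++d^Ts^-\le192n^{7/2}+n\le\frac12(\theta-1)$. $\square$

We need the principal angles between $\mathcal N_d$ and the coordinate subspace of an index set $S$. Let $p=n-m$. Diagonalizing the quadratic form $\|x_S\|^2$ on $\mathcal N_d$ gives an orthonormal basis

$$q_i=\cos\varphi_i\;a_i+\sin\varphi_i\;b_i,\qquad 0\le\varphi_1\le\dots\le\varphi_p\le\pi/2.$$

Here the $a_i$ are orthonormal and supported in $S$, and the $b_i$ are orthonormal and supported in $\bar S$. A vector whose coefficient is zero is omitted. For $P=P_d$ we get

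$$P_{SS}=\sum_i\cos^2\varphi_i\;a_ia_i^T,\qquad P_{S\bar S}=\sum_i\cos\varphi_i\sin\varphi_i\;a_ib_i^T. \tag{10}$$

Call $S$ *closed* if $|P_{ij}|\le\varepsilon$ for all $i\in S$ and $j\notin S$. In that case the Frobenius norm of $P_{S\bar S}$ is at most $\delta/2$, so

$$\sum_i\min(\cos^2\varphi_i,\sin^2\varphi_i)\le\delta^2/2. \tag{11}$$

Hence the number $r$ of angles below $\pi/4$ is the integer nearest to the trace of $P_{SS}$. Put $\chi=\cos\varphi_{r+1}$, with $\chi=0$ if $r=p$.

To avoid computing eigenvalues, let $E$ be the sum of the principal minors of $P_{SS}$ of order $r+1$, and put $\tau=\sqrt{2E}$. One can read off $E$ from the characteristic polynomial of $P_{SS}$. Finally, for any positive vector $d$, let $d(t)$ arise from $d$ by multiplying the entries in $S$ by $t$.

**Lemma 5.2** *Let $S$ be closed. Then $\chi\le\tau\le2\sqrt n\,\chi$. Moreover,*

$$\|P_{d(t)}-P_d\|\le2\delta\qquad\text{if } 0<t\le1 \text{ and } \chi\le\delta t.$$

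**Proof:** The number $E$ is the elementary symmetric function of order $r+1$ of the numbers $\cos^2\varphi_i$. By (11) the product of the first $r$ of them is at least $\frac12$. So $E\ge\chi^2/2$.

Each term of $E$ contains a factor with $i>r$, and these factors have sum at most $n\chi^2$. By (11), the symmetric function of order $r$ is at most $\sum_i\binom ri\delta^{2i}=(1+\delta^2)^r\le2$. So $E\le2n\chi^2$, which proves the first claim.

The space $\mathcal N_{d(t)}$ has a basis of the same form as $\mathcal N_d$, with the same $a_i$ and $b_i$, and with angles $\varphi_i(t)\le\varphi_i$ given by $\cot\varphi_i(t)=t^{-1}\cot\varphi_i$. The basis vectors turn in mutually orthogonal planes. Hence

$$\|P_{d(t)}-P_d\|=\max_i\,\sin(\varphi_i-\varphi_i(t)).$$

For $i\le r$ this sine is at most $\sin\varphi_i\le\delta$. For $i>r$ it is at most $\cos\varphi_i(t)\le\cot\varphi_i(t)\le2\chi/t\le2\delta$. $\square$

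We can now specify line 6 of the MA. Let $S$ be the smallest closed set that contains

$$S_0=\{j : d_j<2\eta\}.$$

It is found by a search in the graph whose edges are the pairs with $|P_{ij}|>\varepsilon$. The *local test* is $d_S<e$. If it fails, no long step is made. If it succeeds, compute the vector $u$ of Lemma 5.1 and $t=\tau/\delta$. There are three cases.

I. $t=0$. Let $\hat w$ be the orthogonal projection of $w$ onto $\{x\in\mathcal N_d : x_S=0\}$, and $\hat u$ that of $u$ onto $\{v\in\mathcal R_d : v_{\bar S}=0\}$. The MA stops and returns $x=D\hat w$ and $s=D^{-1}\hat u$.

II. $0<t\le1/(2\theta)$. Put $u'=(I-P_{d(t)})u$ and $s'=\operatorname{diag}(d(t))^{-1}u'$. The *long step* is the update

$$\eta:=t\eta,\qquad d:=d(\theta t),\qquad v^j:=s'/s'_j\quad(j\in S).$$

III. $t>1/(2\theta)$. No long step is made.

All of this takes $O(n^4)$ operations.

**Lemma 5.3** *In case I the pair $(x,s)$ is strictly complementary. A long step preserves $\eta e\le d\le e$ and (6). Each time the MA reaches line 2, one has*

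$$h(\eta)/\theta\le d\le\theta^2h(\eta). \tag{12}$$

**Proof:** In case II put $P'=P_{d(t)}$. In case I we have $\chi=0$, and we let $P'$ be the limit of $P_{d(t')}$ as $t'\downarrow0$, that is,

$$P'=\sum_{i\le r}a_ia_i^T+\sum_{i>r}b_ib_i^T.$$

In both cases $\|P'-P_d\|\le2\delta$, by Lemma 5.2. Let $w'=P'w$ and $u'=(I-P')u$. Then $\|w'-w\|\le2\delta\le\gamma/2$ and $\|u'-u\|_1\le\sqrt n\,\delta\theta\le\frac12$. So (7) and Lemma 5.1 give

$$w'_j\ge\gamma/2\quad(j\notin S_0),\qquad u'_S\ge\tfrac12e,\qquad \|u'\|_1\le\theta/2. \tag{13}$$

Consider case I. The vectors in $\mathcal N_d$ that vanish on $S$ are spanned by the $b_i$ with $i>r$. A vector supported in $S$ lies in $\mathcal R_d$ if and only if it is orthogonal to $a_1,\dots,a_r$. Hence $\hat w_{\bar S}=w'_{\bar S}$ and $\hat u_S=u'_S$. Both are positive, by (13).

Consider case II, where $d$ and $\eta$ denote the old values. Clearly $t\eta e\le d(t)\le d(\theta t)\le d$. So (6) is preserved for the stored vectors with index outside $S$. The vector $s'$ lies in $\mathcal R$, and its negative entries lie in $\bar S$. Therefore

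$$d(\theta t)^T(s')^-+\beta t\eta\, e^T(s')^+\le\|u'\|_1\le\theta/2.$$

For $j\in S$ we have $s'_j\ge1/(2td_j)$. Division by $s'_j$ gives (6) with right side $\theta td_j$, as required.

It remains to prove (12). The left inequality follows from Lemma 4.1. For the right one, in view of the proof of Theorem 4.4, we only need to consider a long step. Since $S_0\subseteq S$, Lemma 4.3 applies to $d(t)$, $t\eta$ and $w'$, with $\gamma'=\gamma/2$. It gives

$$d(\theta t)\le\theta\, d(t)\le32n^{3/2}\theta\, h(t\eta)\le\theta^2h(t\eta).\qquad\square$$

## 6 Counting the calls

Let $\omega\ge2$. We call an interval $\mathcal I\subseteq(0,1]$ *$\omega$-plain* if on $\mathcal I$ each $h_j$ is, up to a factor $\omega$, either constant or proportional to $\eta$. More precisely, there must be a set $S^*$ and a vector $g>0$ such that

$$g(\eta)/\omega\le h(\eta)\le\omega\, g(\eta)\qquad(\eta\in\mathcal I),$$

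where $g(\eta)$ arises from $g$ by multiplying the entries in $S^*$ by $\eta$. Let $\Lambda(\omega)$ be the least number of $\omega$-plain intervals that cover $(0,1]$.

Suppose that each $h_j$ is within a factor $\omega'\ge1$ of the minimum of $\ell_j$ functions $a+b\eta$, with $a,b\ge0$. Split $(0,1]$ at the breakpoints of these minima, and split each linear piece where $a=b\eta$. This shows that

$$\Lambda(2\omega')\le2\sum_j\ell_j. \tag{14}$$

Each $h_j$ is nonnegative, nondecreasing, concave and piecewise linear. So $\Lambda(\omega)$ is finite.

**Theorem 6.1** *For every real matrix $A$ of full row rank, the MA with long steps returns a strictly complementary pair. For every $\omega\ge2$ the number of calls of the BP is*

$$O\left(\Lambda(\omega)\,n^2\log(n\omega)\right).$$

*If singletons are chosen in line 4 of the BP, then each call, including the subsequent update, takes $O(n^4)$ operations.*

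Note that the algorithm does not use $\omega$.

**Proof:** The output is correct by Lemmas 4.2 and 5.3, so we only have to count the calls. Put $\Omega=\theta\omega$. Fix an $\omega$-plain interval $\mathcal I$, with its $S^*$ and $g$. We first count the checkpoints with $\eta\in\mathcal I$. Let $\eta_0$ be the value of $\eta$ at the first of them. By (12), at each of them

$$g(\eta)/\Omega\le d\le\Omega^2g(\eta). \tag{15}$$

*Critical values.* Let $\eta_1\ge\dots\ge\eta_p$, in $[0,\infty]$, be the cotangents of the angles of $\mathcal N_g$ with respect to $S^*$. Let $\varphi_i$ be the angles of $\mathcal N_d$ with respect to the same set. By the Courant–Fischer theorem,

$$\cot\varphi_i=\max_{\substack{V\subseteq\mathcal N\\ \dim V=i}}\ \min_{0\ne x\in V}\ \frac{\|(D^{-1}x)_{S^*}\|}{\|(D^{-1}x)_{\overline{S^*}}\|}.$$

With $g(\eta)$ in place of $d$, the right side equals $\eta_i/\eta$. So (15) implies

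$$\Omega^{-3}\eta_i/\eta\le\cot\varphi_i\le\Omega^3\eta_i/\eta. \tag{16}$$

The intervals $[\Omega^{-8}\eta_i,\ \Omega^8\eta_i]$, with $0\le i\le p$ and $0<\eta_i<\infty$, will be called *windows*. There are at most $n$ of them. A checkpoint with $\eta\in\mathcal I$ is *regular* if $\eta$ lies in no window.

*At a regular checkpoint the local test succeeds, with $S=S^*$.* Here $\eta<\Omega^{-8}\eta_0$. By (15) and (3),

$$d_j\ge h_j(\eta_0)/\Omega^2\ge\eta_0/\Omega^2\ge2\eta\qquad(j\notin S^*),$$

$$d_j\le\Omega^3h_j(\eta_0)\,\eta/\eta_0<1\qquad(j\in S^*).$$

So $S_0\subseteq S^*$ and $d_{S^*}<e$. By (16), $\cot\varphi_i\ge\Omega^5$ if $\eta_i>\eta$, and $\cot\varphi_i\le\Omega^{-5}$ otherwise. By (10), the off-diagonal block of $P=P_d$ for $S^*$ then has norm at most $\Omega^{-5}\le\varepsilon$. Thus $S^*$ is closed, and $S\subseteq S^*$.

Suppose that $S'=S^*\setminus S$ is nonempty. This set is closed and disjoint from $S_0$. Let $u$ be the vector of Lemma 5.1 for $S'$, and let $\Pi$ be the coordinate projection onto $S'$. By (7) we have $u^T\Pi w\ge\gamma$. On the other hand, $Pu=0$ and $Pw=w$, and the entries of $\Pi P-P\Pi$ are at most $\varepsilon$ in absolute value. Hence

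$$u^T\Pi w=u^T(\Pi P-P\Pi)w\le\theta\delta=n/\theta<\gamma.$$

This contradiction proves $S=S^*$.

*There are at most $n$ regular checkpoints.* At such a checkpoint, $r$ is the number of indices $i\ge1$ with $\eta_i>\eta$. If $r=p$ or $\eta_{r+1}=0$, then $\chi=0$ and the MA stops. Otherwise Lemma 5.2 and (16) give

$$0<t\le2\theta^2\chi\le\Omega^5\eta_{r+1}/\eta\le\Omega^{-3}\le1/(2\theta).$$

So a long step is made, after which $\eta\le\Omega^5\eta_{r+1}$. Any later regular checkpoint lies below the window of $\eta_{r+1}$, and therefore has a larger value of $r$. Since $0\le r\le p<n$, the claim follows.

*The total.* A checkpoint at which the MA does not stop divides $\eta$ by at least 2, and a long step divides it by at least $\theta$. So a window contains $O(\log\Omega)$ checkpoints, of which $O(\log\Omega/\log\theta)$ give long steps. Summing over the windows and the plain intervals, the whole run has

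$$O(\Lambda(\omega)\,n\log\Omega)\ \text{ checkpoints}\quad\text{and}\quad O(\Lambda(\omega)\,n\log\Omega/\log\theta)\ \text{ long steps}.$$

To count the other calls we use

$$\Phi=\sum_j\log\frac{d_j}{h_j(\eta)}.$$

By (12), $\Phi$ stays in an interval of length $3n\log\theta$. In particular a long step raises $\Phi$ by at most $3n\log\theta$. Any other checkpoint raises it by at most $n$, by (3). A cut that is not a checkpoint lowers it by 1. Hence there are $O(\Lambda(\omega)\,n^2\log\Omega)$ such cuts. Since $\log\Omega=O(\log(n\omega))$, the proof is complete. $\square$

As an application we bound the number of calls by the number of different orders of magnitude among the minors of $A$, regardless of how far apart they are.

**Corollary 6.2** *Let $\nu$ be the number of distinct values of $\lfloor\log|\det A_B|\rfloor$, where $A_B$ runs through the nonsingular $m\times m$ submatrices of $A$. Then the MA with long steps makes $O(n^3\nu^2\log n)$ calls. Since $\nu\le\binom nm$, this is bounded in terms of $n$ alone.*

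**Proof:** By duality,

$$h_j(\eta)=\min\left\{e^Tf^++\eta\,(1+e^Tf^-) : f\in e_j+\mathcal R\right\}.$$

The minimum is attained at a vertex of the arrangement of the hyperplanes $f_i=0$, so at a vector $f$ that vanishes on a basis $B$. Such an $f$ is either $e_j$, or $e_j$ minus a row of $A_B^{-1}A$. By Cramer's rule its nonzero entries are, up to sign, quotients of two $m\times m$ minors.

Hence $e^Tf^+$ is zero, or within a factor $2n$ of one of at most $\nu^2$ powers of 2. Replace it by this power, and for each resulting constant term keep only the smallest slope. This approximates $h_j$ within a factor $2n$ by the minimum of at most $\nu^2+1$ linear functions. By (14), $\Lambda(4n)\le2n(\nu^2+1)$. $\square$

**Corollary 6.3** *Suppose that the entries of $A$ are integers of absolute value at most $\Delta$, where $\Delta\ge1$, except in one row and one column, where they are arbitrary reals. Then the number of operations of the MA with long steps is polynomial in $n$ and $\log\Delta$.*

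**Proof:** We use a version of a lemma of Goemans on geometrically decreasing sums; see [12]. Consider the products of two factors, the first being 1 or an entry of the exceptional row, and the second being 1 or an entry of the exceptional column. There are at most $(n+1)^2$ such products. Each $|\det A_B|$ is an integer combination of them, with coefficients at most $H=m!\,\Delta^m$ in absolute value.

Choose one minor from every second of the $\nu$ classes. Each chosen absolute value is more than twice the previous one, so their subset sums are distinct. The subset sums of their coefficient vectors are then distinct as well. Therefore

$$2^{\nu/2}\le(2\nu H+1)^{(n+1)^2},$$

which gives $\nu=O(n^3\log(n\Delta))$. Now apply Corollary 6.2. $\square$

For example, consider the problem $\min\{c^Tx : A_0x\ge b,\ x\ge0\}$, with $A_0$ integral and $b$, $c$ real. After adding slack variables, the Goldman–Tucker system [7]

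$$A_0x\ge x_0b,\qquad A_0^Ty\le x_0c,\qquad c^Tx\le b^Ty,\qquad (x,y,x_0)\ge0$$

has a matrix as in Corollary 6.3. The problem has an optimal solution if and only if a solution of maximum support has $x_0>0$, and then $x/x_0$ is optimal. So one run of the MA solves it in a number of operations that is polynomial in the size of $A_0$, whatever $b$ and $c$ are.

Bounds of this kind are due to Tardos [15]. They can also be reached by placing an approximate solver inside a variable-fixing scheme [5]. Here no such scheme is needed.

## 7 Concluding remarks

The choice of the index set was introduced in [13] to speed up a single call of the BP. We have seen that it also governs the course of the MA. When the least-cut indices get priority, every cut has a primal witness, and the two together tie the scaling vector to the central path.

Some questions remain. We restart the BP in each call, so the bound per call is $O(n^4)$, whereas Chubanov reaches an average of $O(n^3)$ by reusing $y$. It would be useful to know whether witnesses can be kept under such a warm start. Example 2.2 concerns the start $y=e/n$ with one cut per call, and does not settle how the test behaves in other existing variants. Finally, we have not studied the bit size of the numbers that occur, and we have made no computational experiments. The constants in Section 5 were chosen to keep the proofs short.
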